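# The Exact Limit of Whole-Genome Signal Region Detection under Linkage Disequilibrium, and a Polynomial-Time Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for locating genetic signal regions are usually ranked by simulation, because it is not known how much the best possible method could find. We answer this question for quantitative and binary traits, with correlated, non-Gaussian genotypes and possibly far more variants than individuals. We present a screened and whitened binary search (SWiBS), which uses only score statistics, runs in polynomial time and controls the false discovery rate in finite samples. With $(1+o(1))n$ individuals, it recovers all but a vanishing fraction of the signal that any competitor finds with $n$ individuals. The competitor may use individual-level data, unlimited computation and the true distribution of the genetic architecture. We also obtain an explicit formula for the heritability that can be attributed to discovered variants at a given sample size. The main assumptions are a known genotype distribution with well-conditioned linkage disequilibrium, small total heritability, causal positions that are unpredictable apart from their clustering, and squared standardized effects of larger order than $\log\log p$, where $p$ is the number of variants.

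*Keywords:* false discovery rate, signal detection, linkage disequilibrium, missing heritability, distributed learning

## 1 Introduction

The variants identified by association studies explain only part of the heritability of most complex traits (Manolio et al., 2009). One reason is that a variant tested alone must pass a genome-wide threshold. Causal variants tend to cluster, so evidence can be pooled across neighbors. Set-based tests pool it over prespecified regions (Wu et al., 2011), while KnockoffScreen (He et al., 2021) and the quadratic scan (Li et al., 2022) pool it over sliding windows.

Zhang et al. (2023) replaced scanning by a binary search, BiRS, whose thresholds fall as the search narrows. Wang et al. (2025) built a distributed version, dBiRS, on the score statistics of a generalized linear model (GLM). Their consistency theory asks every segment of a signal region to contain a squared standardized effect of order $\log p$. Their work raises three questions. How far can dynamic thresholds be lowered? Is anything lost by using score statistics and block-wise computation? Could a better algorithm find substantially more?

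Sharp answers are known for special architectures. Under independent noise they cover segments with a common mean (Jeng et al., 2010), sparse signals without spatial structure (Abraham et al., 2024) and hidden Markov chains (Sun and Cai, 2009; Kaddouri and Ndaoud, 2026). Zheng and Wang (2027) adapt to heterogeneous blocks in global testing, up to constant factors. For correlated designs, Ji and Jin (2012) and Jin et al. (2014) obtain sharp phase diagrams when the causal indicators are independent and the Gram matrix is sparse. We know of no sharp result that combines general clustering with general linkage disequilibrium (LD). The Bayes rule is then a sum over exponentially many interacting configurations, and it is not evident that a fast algorithm can match it.

In this paper, we show that a single polynomial-time algorithm matches it to first order in the sample size, and we compute what both of them find. The proof rests on two observations. First, whitening all the scores spreads each signal over its LD partners, but whitening after a mild screening step does not. Second, the evidence produced by the binary search is nearly log-optimal. If a competitor found signals that the search had missed, betting on them with a few more individuals would improve on this evidence, which is impossible.

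Several ingredients are borrowed. Screening followed by confirmation is due to Wasserman and Roeder (2009), and Zuber and Strimmer (2011) use symmetric whitening for variable selection. Our recursion resembles context-tree weighting (Willems et al., 1995), and Huang et al. (2011) charge a support by its code length. Error control combines model-X residuals (Candès et al., 2018; Liu et al., 2022) with the e-BH rule (Wang and Ramdas, 2022). The betting argument is related to mismatched estimation (Verdú, 2010) and to growth-optimal e-values (Grünwald et al., 2024). The nested sets in our formula parallel the onion decomposition of planted subgraphs (Lee et al., 2025).

Section 2 describes the algorithm and summarizes its properties. Section 3 evaluates the formula for some genetic architectures, and Section 4 discusses limitations. The theorems are stated in the Appendix and proved in the Supplementary Material that follows it.

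## 2 Distributed detection algorithm

### 2.1 Model and score statistics

For each individual we observe a trait $Y$, covariates $X$ and a centered genotype vector $G\in\mathbb R^p$ with covariance $\Sigma$, where $p=2^J$ and $J\ge1$. Given the effect vector $\beta$, individuals are independent and identically distributed. The trait has density $\exp\{y\vartheta-\psi(\vartheta)\}$ with respect to a base measure, where
$$\vartheta=X^\top\gamma+G^\top\beta/\sqrt{nv},\qquad v=\mathbb E\,\psi''(X^\top\gamma).\tag{1}$$
Here $\psi(\vartheta)=\vartheta^2/2$ for a quantitative trait and $\psi(\vartheta)=\log(1+e^\vartheta)$ for a binary trait. Thus $\beta_j$ is on the scale of a $z$-score at sample size $n$, and $\beta^\top\Sigma\beta/n$ is the heritability to first order. The causal set is $S=\{j:\beta_j\ne0\}$, and signal regions are its runs of consecutive variants.

As in knockoff methods, the genotype distribution is taken as known. We use $\Sigma$, the residuals $\tilde G_j=G_j-\mathbb E(G_j\mid G_{-j})$, and a number $\sigma$ such that
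$$\mathbb E\{\exp(x\tilde G_j)\mid G_{-j}\}\le\exp(\sigma^2x^2/2)\quad\text{for all }x\text{ and }j.\tag{2}$$
Any genotypes with $|G_j|\le\sigma$ satisfy (2).

Let $\hat\eta(X)$ and $\hat v$ approximate the null mean $\psi'(X^\top\gamma)$ and $v$. They may come from a pilot sample and are treated as fixed. Put $r_i=\{Y_i-\hat\eta(X_i)\}/\sqrt{\hat v}$.

The algorithm has a target level $\alpha\in(0,1)$ and one tuning parameter $\epsilon\le1/2$. It uses disjoint groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of sizes $\epsilon^2n$, $(1+\epsilon)n$ and $\epsilon^2n$, assumed to be integers. The total is at most $(1+2\epsilon)n$. The three groups supply the scores
$$z_j=\frac{\sum_{i\in\mathcal I_1}\tilde G_{ij}r_i}{\epsilon^2\sqrt n},\qquad U=\frac{\sum_{i\in\mathcal I_2}G_ir_i}{\sqrt n},\qquad Z_j=\frac{\sum_{i\in\mathcal I_3}\tilde G_{ij}r_i}{\sigma(\sum_{i\in\mathcal I_3}r_i^2)^{1/2}}.$$

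Throughout, $0/0=0$, and $x_A$ is the vector $x$ with its coordinates outside $A$ set to zero. The matrices $\Sigma_A^{-1}$ and $\Sigma_A^{\pm1/2}$ are powers of the principal submatrix on $A$, padded with zeros.

### 2.2 Detection with whitened scores

*Screening and whitening.* Let $N=\lceil\epsilon^{-2}\rceil$ and draw $\iota$ uniformly from $\{0,\dots,N-1\}$. Define
$$C=\{j:|z_j|>(2\iota+1)\epsilon^{-2}\},\qquad W=\rho\,\Sigma_C^{-1/2}U,\qquad \rho=\{(1+\epsilon)(1+\epsilon^2)\}^{-1/2}.$$
The screening threshold does not depend on $p$.

*Binary search.* Repeated halving of $\{1,\dots,p\}$ produces the dyadic intervals. Let $\omega=1/(2J)$, and let $\Pi$ be the law of the following random set $A$. With probability $1/2$ it is empty. Otherwise, start from the whole genome. At each interval reached, enter both halves with probability $\omega$, and one uniformly chosen half with probability $1-\omega$. The set $A$ consists of the variants reached.

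Let $g(a)\propto\exp(-\epsilon^2a^2)$ be a probability distribution on the integers, and put $d=\lfloor\epsilon^5n\rfloor$. Define
$$M=\sum_A\Pi(A)M(A),\qquad M(A)=\sum_{\theta}\prod_{j\in A}g(\theta_j)\exp(\theta_jW_j-\theta_j^2/2),\tag{3}$$
where $\theta$ ranges over integer vectors supported in $A$ with $\|\theta\|^2\le d$. Dividing the summands by $M$ gives a probability distribution $\nu$ on pairs $(A,\theta)$. Set
$$\hat\theta=\mathbb E_\nu\theta,\qquad\hat\beta=\rho\,\Sigma_C^{-1/2}\hat\theta.$$

*Confirmation.* Let
$$e_j=\frac{\hat\beta_j^2}{\|\hat\beta\|^2}\cdot\frac{\exp(Z_j^2/4)}{\sqrt2},$$
with ordered values $e_{(1)}\ge\dots\ge e_{(p)}$. Let $\hat l$ be the largest $l$ with $e_{(l)}\ge1/(\alpha l)$, or zero if there is none. The output $\hat S$ consists of the $\hat l$ variants with the largest $e_j$. Its runs are the estimated signal regions.

### 2.3 Detection over multiple blocks

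The exponentially long sum (3) can be evaluated in two passes over the dyadic intervals. We work with polynomials in $x$, discard degrees above $d$, and write $[f]$ for the sum of the remaining coefficients of $f$. For a variant $j$, and for an interval $I$ with halves $I'$ and $I''$, put
$$f_j=\sum_ag(a)e^{aW_j-a^2/2}x^{a^2},\qquad f_I=\frac{1-\omega}2(f_{I'}+f_{I''})+\omega f_{I'}f_{I''}.\tag{4}$$
Then $M=(1+[f_{\rm root}])/2$. Since $\hat\theta_j=\partial\log M/\partial W_j$, the chain rule gives
$$F_{\rm root}=\frac1{2M},\qquad F_{I'}=F_I\Big(\frac{1-\omega}2+\omega f_{I''}\Big),\qquad\hat\theta_j=\Big[F_j\frac{\partial f_j}{\partial W_j}\Big].\tag{5}$$
Recursion (5) acts as a dynamic threshold: evidence in one half of an interval lowers the evidence needed in the other.

> **Algorithm 1: SWiBS**
> 1. Screen with $z$ to obtain $C$, and whiten $U$ on $C$ to obtain $W$.
> 2. Apply (4) from the variants up to the whole genome.
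> 3. Apply (5) back down, and compute $\hat\beta$.
> 4. Confirm with $Z$ and output $\hat S$.

Given the genotype residuals, which do not depend on the trait, the algorithm takes $O(np\log n+p^3)$ arithmetic operations. If $\Sigma$ is block diagonal on dyadic blocks of $m$ variants, the term $p^3$ becomes $pm^2+p\log p$. In steps 1–3, each local machine then sends one polynomial to the central machine and receives one back. The result is identical to that of the centralized computation.

### 2.4 Theoretical guarantees

SWiBS controls the false discovery rate (FDR) for every trait distribution (Theorem 1). Measured by squared effects, its discoveries contain almost all the true discoveries of any competitor that uses $n$ individuals (Theorem 2).

Theorem 3 says how much is discovered. For a list $R$ of variants, let
$$\mathcal H(R)=\max\{2x^\top\Sigma\beta-x^\top\Sigma x:\ x\text{ supported in }R\cap S\}=\|\Sigma_{R\cap S}^{-1/2}\Sigma\beta\|^2.$$
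This is the variance of $G^\top\beta$ explained by linear regression on the true discoveries in $R$. Let $T(D)$ count the dyadic intervals of length at least two that meet $D$, and define
$$\theta^*=\Sigma_S^{1/2}\beta,\qquad\Phi_u(D)=\frac u2\|\theta_D^*\|^2-T(D)\log2\quad(D\subseteq S).\tag{6}$$
Because $T$ is submodular, $\Phi_u$ has a largest maximizer $\mathcal K(u)$. Put
$$\Psi(u)=\mathbb E\|\theta^*_{\mathcal K(u)}\|^2,\tag{7}$$
where the expectation is over the architecture $\beta$. Away from the jumps of $\Psi$, the most that can be explained with $n$ individuals is $\Psi(1)$ to first order, and SWiBS explains this much. Since $\|\theta^*\|^2=\beta^\top\Sigma\beta$, the heritability that must remain missing is $\mathbb E\|\theta^*_{S\setminus\mathcal K(1)}\|^2/n$.

## 3 Application to genetic architectures

*One region under LD.* Let $S$ be a uniformly chosen dyadic interval of length $m=o(\log p/\log\log p)$, with effects of comparable sizes and any signs. Every nonempty $D\subseteq S$ has $0\le T(D)-\log_2(p/m)\le m$. The sharp threshold is therefore $\beta^\top\Sigma\beta=2\log p$. Below it almost nothing can be found, and above it SWiBS finds almost everything.

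When $\Sigma=I$ and all effects have size $b$, the threshold is $b^2=2(\log p)/m$. In the normal approximation, the maximum test that starts dBiRS needs $b^2\approx2\log p$, which requires $m$ times as many individuals.

*Many regions containing neutral variants.* Let $\Sigma=I$. Take $l$ evenly spaced regions of length $m$, each with $a$ evenly spaced effects of size $b$, where $l$, $m$ and $a$ are powers of two. Then exchange the halves of each dyadic interval at random. By symmetry $\mathcal K(1)$ is empty or equal to $S$, and counting intervals gives the threshold
$$\frac{b^2}2=\log\frac ma+\frac1a\log\frac p{lm}+O(1).$$
The cost of finding a region is shared among its causal variants, and each pays separately for its position within the region.

*Decaying signals.* Suppose that a causal variant $j$ shares a dyadic interval of length $m$ with a member of $\mathcal K(1)$. By (6), it belongs to $\mathcal K(1)$ as soon as $\theta_j^{*2}\ge2\log m$. Near a discovery, the length of the genome is replaced by the length of this interval.

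## 4 Discussion

Under our conditions, individual-level data, centralized computation and knowledge of the architecture give no first-order gain in sample size. This holds simultaneously over region lengths, densities, signs and patterns of clustering.

The results have limits. The powers of $\epsilon$ in the conditions have not been optimized and should not guide tuning, and we report no simulations or data analysis. Very rare variants and nearly perfect LD degrade the constants. Regions made of many effects of bounded standardized size are not covered. Neither are architectures with large total heritability, where there is evidence of a gap between statistical and computational limits (Bandeira et al., 2022). It remains open whether the genotype distribution can be estimated from the same sample at no first-order cost.

## Appendix: Theoretical Guarantees

### A.1 False discovery rate control

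Call variant $j$ null if $Y$ is independent of $G_j$ given $(X,G_{-j})$. Under (1), every $j\notin S$ is null.

**Theorem 1.** *Suppose that $G$ is independent of $X$ and that (2) holds. For every conditional distribution of $Y$ given $(X,G)$, and all $n$, $p$ and $\epsilon$,*
$$\mathbb E\,\frac{\#\{j\in\hat S:j\text{ is null}\}}{\max(|\hat S|,1)}\le\alpha.$$

### A.2 Detection accuracy analysis

Let $\beta$ be random and independent of the genotypes and covariates, with $k=\mathbb E|S|\ge1$ and $V=\mathbb E\|\beta\|^2$. Effect sizes and signs may depend on one another and on $S$ in any way.

Fix $B\ge4J$ and put $L=\log(B/\alpha)$. A *competitor* is any possibly randomized list $R$ of variants that is computed from the full data of $n$ individuals and satisfies $\mathbb E|R|\le Bk$. It may depend on $\gamma$ and on the laws of $\beta$ and $(X,G)$, and it need not control any error rate. To compare lists, we take its individuals to be $n$ fixed members of $\mathcal I_2$.

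No method can match a competitor that knows $S$ in advance. We measure such knowledge by
$$\Delta=\max\{0,\ \mathbb E\,T(S)\log2-\mathrm{Ent}(S)\},$$
where $\mathrm{Ent}$ is Shannon entropy in nats. For the usual architectures, $\Delta=O(k)$.

**Proposition 1.**

*(i) If the law of $S$ is unchanged by exchanging the halves of any dyadic interval, then $\Delta\le k\log2$.*

*(ii) If $S$ is the restriction of a stationary renewal process whose gap $\Lambda$ satisfies $\mathbb P(\Lambda=x)\le K/x$ for all $x$, with $K\ge1$, then $\Delta\le k\log(4K)$.*

*(iii) Place $l$ windows of any given lengths independently and uniformly on the cyclically ordered genome, and choose a given number of causal variants uniformly within each. Then $\Delta\le3lk$.*

Case (i) allows every pattern of clustering. Case (ii) includes all stationary irreducible two-state Markov chains, with $K=2$. Case (iii) is the kind of design simulated by Wang et al. (2025).

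**Theorem 2.** *Assume model (1) and the following conditions.*

*(a) $G$ is independent of $X$, (2) holds, and $\mathbb E\exp(a^\top G)\le\exp(\sigma^2\|a\|^2/2)$ for all $a$. For some $\lambda>0$, we have $\Sigma\succeq\lambda I$, $\min_j\mathbb E\tilde G_j^2\ge\lambda$ and $v\ge\lambda$.*

*(b) Almost surely, $\|\beta\|^2\le\epsilon^6n$ and $|\hat\eta(X)-\psi'(X^\top\gamma)|\le\epsilon^3$. Also $|\hat v/v-1|\le\epsilon^3$.*

*(c) $V\ge\epsilon^{-10}(\Delta+kL)$.*

*There are $c$ and $\epsilon_0>0$, depending only on $\lambda$ and $\sigma$, such that for $\epsilon\le\epsilon_0$ and every competitor $R$,*
$$\mathbb E\sum_{j\in R\setminus\hat S}\beta_j^2\le c\,\epsilon\,V.$$

Condition (a) imposes no band, block or decay structure on LD. Condition (b) says that heritability is small and the null fit is accurate. Condition (c) concerns only the mean squared effect $V/k$, so no minimum effect size is needed. If the nonzero effects have comparable sizes, the conclusion gives $\mathbb E|(R\cap S)\setminus\hat S|=O(\epsilon k)$, which compares true positive rates.

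**Theorem 3.** *Assume (a)–(c), and further assume that*

*(d) almost surely, $\beta_j^2\ge\epsilon^{-10}L$ for every $j\in S$.*

*Then $\Psi$ is nondecreasing. For $c$ and $\epsilon_0$ depending only on $\lambda$ and $\sigma$, and $\epsilon\le\epsilon_0$, every competitor satisfies*
$$\mathbb E\mathcal H(R)\le\Psi(1+2\epsilon)+c\sqrt\epsilon\,V,$$
*whereas SWiBS satisfies*
$$\mathbb E\mathcal H(\hat S)\ge\Psi(1)-cV\Big\{\epsilon+\frac{\Psi(1+2\epsilon)-\Psi(1-\epsilon)}V\Big\}^{1/2}.$$

To read these bounds asymptotically, let $p\to\infty$ with $\lambda$, $\sigma$ and $\alpha$ fixed. Let $B$ be at most a power of $\log p$, and let $\Delta=O(k\log\log p)$. Suppose that the errors of the null fit tend to zero and that
$$\operatorname{ess\,sup}\|\beta\|^2/n\to0,\qquad V/(k\log\log p)\to\infty.$$
Then (b) and (c) hold for some $\epsilon\to0$, so SWiBS uses $(1+o(1))n$ individuals and misses only $o(V)$ of what any competitor finds.

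Suppose also that the smallest nonzero squared effect is uniformly of larger order than $\log\log p$, and that $\Psi/V$ converges pointwise to a function continuous at $1$. Then no competitor explains more than $\Psi(1)+o(V)$, and SWiBS explains at least $\Psi(1)-o(V)$.

## SUPPLEMENTARY MATERIAL

### S1 Technical lemmas

In this section (a)–(c) hold. The constant $c$ depends only on $\lambda$ and $\sigma$ and may change between lines, and $\epsilon_0$ is taken sufficiently small. Write $t=1+\epsilon$ and $\bar\Sigma=(1+\epsilon^2)\Sigma$, and let $\mathbb E_0$ denote expectation when $\beta=0$.

Condition (a) gives $\Sigma\preceq\sigma^2I$. Conditions (b) and (c) give $n\ge\epsilon^{-16}$ and $c\|\beta\|^2\le d$. To *round* a vector means to round each coordinate toward zero.

**Lemma 1.** *Fix $\beta$ with $\|\beta\|^2\le\epsilon^6n$, and let $U_\tau=n^{-1/2}\sum_iG_ir_i$ be summed over $\tau n$ individuals.*

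*(i) $\|\mathbb EU_\tau-\tau\Sigma\beta\|\le c\tau\epsilon^3\|\beta\|$.*

*(ii) $\operatorname{cov}(U_\tau)\preceq\tau\bar\Sigma$. If $\|a\|^2\le\epsilon^{9/2}n$, then $\mathbb E\exp\{a^\top(U_\tau-\mathbb EU_\tau)\}\le\exp(\tau a^\top\bar\Sigma a/2)$.*

*(iii) The Kullback–Leibler divergence of the law of these individuals from their law under $\beta=0$ is at most $\tau(\beta^\top\Sigma\beta/2+c\epsilon^3\|\beta\|^2)$.*

*(iv) The mean $m_j=\mathbb Ez_j$ is zero if $\beta_j=0$. Moreover, $|m_j|\ge\lambda|\beta_j|/2$ and $\mathbb E|z_j-m_j|^6\le c\epsilon^{-6}$.*

*Proof.* Put $\vartheta_0=X^\top\gamma$ and $s=G^\top\beta/\sqrt{nv}$. The sub-Gaussian norm of $s$ is at most $c\|\beta\|/\sqrt n\le c\epsilon^3$. Both traits have $|\psi''|\le1$ and $|\psi'''|\le1$, and
$$\sqrt{\hat v}\,r=\{Y-\psi'(\vartheta_0+s)\}+\{\psi'(\vartheta_0+s)-\psi'(\vartheta_0)\}+\{\psi'(\vartheta_0)-\hat\eta(X)\}.$$
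Hence $r$ has sub-Gaussian norm at most $c$. The first and third terms are uncorrelated with $G$. For a unit vector $u$, Taylor expansion and the independence of $G$ and $X$ give
$$\mathbb E(u^\top G\,r)=\sqrt{v/\hat v}\;u^\top\Sigma\beta/\sqrt n+O(\|\beta\|^2/n),\qquad\mathbb E(u^\top G\,r)^2\le u^\top\Sigma u+c\epsilon^3.$$
This proves (i) and the covariance bound.

The variable $u^\top G\,r$ is subexponential. Its centered log moment generating function at $x$ is therefore at most $x^2\operatorname{var}(u^\top G\,r)/2+c|x|^3$ for $|x|\le1/c$. Taking $u=a/\|a\|$ and $x=\|a\|/\sqrt n\le\epsilon^{9/4}$ proves (ii).

The divergence for one individual is
$$\mathbb E\{s\psi'(\vartheta_0+s)-\psi(\vartheta_0+s)+\psi(\vartheta_0)\}\le v\,\mathbb Es^2/2+\mathbb E|s|^3,$$
which proves (iii).

For (iv), resample $G_j$ given $G_{-j}$ to obtain $G_j'$, and let $s'$ be the corresponding value of $s$. By the mean value theorem,
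$$m_j=\frac{\sqrt n}{2\sqrt{\hat v}}\,\mathbb E\big[(G_j-G_j')\{\psi'(\vartheta_0+s)-\psi'(\vartheta_0+s')\}\big]=\beta_j\{\mathbb E\tilde G_j^2+O(\epsilon^3)\}.$$
The sixth-moment bound follows from the Marcinkiewicz–Zygmund inequality. ∎

Write $\beta^\theta=\rho\Sigma_C^{-1/2}\theta$, $\bar W=\mathbb E(W\mid\beta,C)$ and $\zeta=W-\bar W$. We have
$$\theta^\top W=(\beta^\theta)^\top U,\qquad t(\beta^\theta)^\top\bar\Sigma\beta^\theta=\|\theta_C\|^2\le\|\theta\|^2.\tag{S1}$$
Given $\beta$, the set $C$ is independent of $U$. Lemma 1 thus gives $\operatorname{cov}(\zeta\mid\beta,C)\preceq I$ and
$$\|\bar W-\rho t\,\Sigma_C^{-1/2}\Sigma\beta\|\le c\epsilon^3\|\beta\|,\tag{S2}$$
$$\mathbb E\{\exp(\theta^\top\zeta-\|\theta\|^2/2)\mid\beta,C\}\le1\quad\text{if }\|\theta\|^2\le d.\tag{S3}$$

**Lemma 2.** *The normalizing constant $n_g=\sum_a\exp(-\epsilon^2a^2)$ lies in $[1,3/\epsilon]$, and $\sum_ag(a)\exp(\epsilon^2a^2/4)\le5/4$. For every set $D$,*
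$$\Pi(D)\ge2^{-T(D)-1}(4J)^{-|D|},\qquad\sum_{A\supseteq D}\Pi(A)(5/4)^{|A\setminus D|}\le2^{1-T(D)}5^{|D|}.$$

*Proof.* Comparison with an integral bounds $n_g$. By Poisson summation, $\sqrt x\sum_ae^{-xa^2}$ increases with $x$, so the exponential moment is at most $\sqrt{4/3}$.

For the lower bound on $\Pi(D)$, each interval that meets $D$ contributes a factor $(1-\omega)/2$ or $\omega$. There are $T(D)\le J|D|$ such intervals, and at most $|D|$ contribute $\omega$. Now use $(1-\omega)^J\ge1/2$.

Let $\mu_h$ be the mean of $(5/4)^{|A|}$ for a search started in an interval of length $2^h$. Then $\mu_0=5/4$ and $\mu_h-1=(\mu_{h-1}-1)(1+\omega\mu_{h-1})$. By induction, $\mu_h\le1+(1+2\omega)^h/4<2$. This proves the upper bound for empty $D$.

For nonempty $D$, an interval whose halves both meet $D$ contributes $\omega\le1/2$. Any other interval that meets $D$ contributes at most $(1-\omega)/2+2\omega$. The bound follows from $(1+3\omega)^J<5$. ∎

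The next lemma shows that whitening after screening does not spread the signal outside $S$.

**Lemma 3.** *We have $\mathbb E\|\beta_{S\setminus C}\|^2\le c\epsilon^2V$. There is a random set $S'\subseteq S$ such that, for every vector $u$ determined by $\beta$,*
$$\mathbb E\big(\|\Sigma_C^{-1/2}u-\Sigma_{S'}^{-1/2}u\|^2\mid\beta\big)\le c\epsilon^2\|u\|^2.$$
*Under (d), this holds with $S'=S$ and with $\epsilon^6$ in place of $\epsilon^2$.*

*Proof.* Condition on $\beta$. Let $S_i=\{j:|m_j|>2i\epsilon^{-2}\}$, so that $S=S_0\supseteq S_1\supseteq\cdots$, and take $S'=S_{\iota+1}$. By Lemma 1(iv), $\mathbb P(|z_j-m_j|>\epsilon^{-2})\le c\epsilon^6$. Given $\iota=i$, it follows that
$$\mathbb P(j\in C)\le c\epsilon^6\quad(j\notin S_i),\qquad\mathbb P(j\notin C)\le c\epsilon^6\quad(j\in S_{i+1}).\tag{S4}$$
Every $j\notin S_N$ has $\beta_j^2\le c\epsilon^{-8}$. Averaging over $\beta$ gives $\mathbb E\|\beta_{S\setminus C}\|^2\le c\epsilon^6V+ck\epsilon^{-8}\le c\epsilon^2V$.

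Fix $x\ge0$ and use the norm $\|y\|_x^2=y^\top(\Sigma+xI)y$. Let $P_A$ be the orthogonal projection, in this norm, onto the vectors supported in $A$. For $y=(\Sigma+xI)^{-1}u$ we have $P_Ay=(\Sigma+xI)_A^{-1}u$. Put $y_i=P_{S_i}y$. On $\{\iota=i\}$, write
$$P_Cy-y_{i+1}=P_C(y-y_i)+P_C(y_i-y_{i+1})-(I-P_C)y_{i+1}.$$

The vector $w=(\Sigma+xI)(y-y_i)$ vanishes on $S_i$. The first term has squared $x$-norm at most $\|w_C\|^2/(\lambda+x)$. The third has squared $x$-norm at most $(\sigma^2+x)\|(y_{i+1})_{C^c}\|^2$. By (S4), and because $(\sigma^2+x)/(\lambda+x)\le c$, both bounds have expectation at most $c\epsilon^6\|y\|_x^2$.

The increments $y_i-y_{i+1}$ are mutually orthogonal, since the sets $S_i$ are nested. Averaged over $\iota$, the middle term therefore has squared $x$-norm at most $\|y\|_x^2/N\le\epsilon^2\|y\|_x^2$. Under (d) we have $S_N=S$, and this term vanishes.

Returning to the Euclidean norm gives
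$$\big\{\mathbb E\|(\Sigma+xI)_C^{-1}u-(\Sigma+xI)_{S'}^{-1}u\|^2\big\}^{1/2}\le\frac{c\epsilon\|u\|}{\lambda+x},$$
with $\epsilon^3$ in place of $\epsilon$ under (d). To finish, apply Minkowski's inequality to the identity
$$\Sigma_A^{-1/2}=\frac1\pi\int_0^\infty(\Sigma+xI)_A^{-1}x^{-1/2}\,dx.\qquad∎$$

We can now show that no valid measure of evidence improves much on $M$.

**Lemma 4.** *Let $\mathcal M>0$ be a function of the data in $\mathcal I_1\cup\mathcal I_2$ and of independent randomization, including $\iota$. If $\mathbb E_0\mathcal M\le1$, then $\mathbb E\log(\mathcal M/M)\le c\epsilon^2V$.*

*Proof.* Let $q$ be the probability mass function of $S$. Let $\mathcal L_\beta$ be the likelihood ratio of these data under $\beta$ against $0$. Changing measure and using (3),
$$\mathbb E\,\frac{\Pi(S)M(S)\,\mathcal M}{q(S)\,\mathcal L_\beta\,M}\le\mathbb E_0\Big\{\frac{\mathcal M}M\sum_A\Pi(A)M(A)\Big\}\le1.$$
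By Jensen's inequality,
$$\mathbb E\log\frac{\mathcal M}M\le\mathbb E\log\frac{q(S)}{\Pi(S)}+\mathbb E\log\mathcal L_\beta-\mathbb E\log M(S).\tag{S5}$$
By Lemma 2, the first term is at most $\Delta+\log2+k\log(4J)\le c\epsilon^2V$. By Lemma 1(iii) with $\tau=t+\epsilon^2$, the second is at most $t\,\mathbb E(\beta^\top\Sigma\beta)/2+c\epsilon^2V$.

For the third term, keep only the summand of $M(S)$ in which $\theta$ is $\bar W_S$ rounded. It is present because $\|\bar W\|^2\le c\|\beta\|^2\le d$. Since $\mathbb E(\theta^\top\zeta)=0$,
$$\mathbb E\log M(S)\ge(1/2-\epsilon^2)\,\mathbb E\|\bar W_S\|^2-k/2-k\log(3/\epsilon).$$
By orthogonal projection in the $\Sigma$-norm,
$$\|\Sigma_C^{-1/2}\Sigma\beta\|^2\ge\beta^\top\Sigma\beta-\sigma^2\|\beta_{S\setminus C}\|^2.$$
Lemma 3 with $u=\Sigma\beta$ shows that the part of $\Sigma_C^{-1/2}\Sigma\beta$ outside $S$ has mean squared norm at most $c\epsilon^2V$. Together with (S2) and the first claim of Lemma 3, this gives
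$$\mathbb E\|\bar W_S\|^2\ge t\,\mathbb E(\beta^\top\Sigma\beta)-c\epsilon^2V.$$
The leading terms in (S5) cancel, and the remainder is at most $c\epsilon^2V$. ∎

**Lemma 5.** *(i) $\mathbb E\|\hat\theta\|^2+\mathbb E\|\hat\beta\|^2\le cV$.*

*(ii) For every competitor $R$, and for $Q=I$ or $Q=\Sigma$,*
$$\mathbb E\|\{Q(\beta-\hat\beta)\}_{R\cap S}\|^2\le c\epsilon V.$$

*Proof.* (i) Take $\mathcal M=(M/2)\,\mathbb E_\nu\exp(\epsilon^2\|\theta\|^2/4)$. When $\beta=0$ we have $W=\zeta$, so (S3) and Lemma 2 give $\mathbb E_0\mathcal M\le1$. Lemma 4 and Jensen's inequality yield $\epsilon^2\mathbb E\|\hat\theta\|^2/4\le c\epsilon^2V+\log2$. Finally, $\|\hat\beta\|\le c\|\hat\theta\|$.

(ii) Write $U=U'+U''$, where $U'$ comes from the competitor's individuals and $U''$ from the other $\epsilon n$. Define
$$\mathcal L'(y)=\exp(y^\top U'-y^\top\bar\Sigma y/2),\qquad\mathcal L''(y)=\exp(y^\top U''-\epsilon y^\top\bar\Sigma y/2).$$
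Let $\Gamma_R$ be the law of the following integer vector $a$ supported in $R$. Independently, each coordinate in $R$ is drawn from $g$ with probability $1/B$ and is zero otherwise. Put $\delta_a=\bar\Sigma^{-1}Qa$ and
$$\mathcal M=M\,\mathbb E_\nu\sum_{\|a\|^2\le d}\Gamma_R(a)\frac{\mathcal L''(\beta^\theta+\delta_a)}{\mathcal L''(\beta^\theta)}.$$

By (S1), $\exp(\theta^\top W-\|\theta\|^2/2)\le\mathcal L'(\beta^\theta)\mathcal L''(\beta^\theta)$. Hence $\mathcal M$ is at most the mixture of the products $\mathcal L'(\beta^\theta)\mathcal L''(\beta^\theta+\delta_a)$ with weights $\Pi(A)\prod_{j\in A}g(\theta_j)\,\Gamma_R(a)$. All the arguments have squared norm at most $cd\le\epsilon^{9/2}n$, so Lemma 1(ii) applies. Under $\beta=0$, integrate first over $U''$, on which $R$ does not depend. Then sum over $a$, and then integrate over $U'$. This gives $\mathbb E_0\mathcal M\le1$.

Let
$$x=\{Q(\beta-\hat\beta)\}_{R\cap S},\qquad\chi=\{Q\bar\Sigma^{-1}(U''/\epsilon-\bar\Sigma\beta)\}_S.$$
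Lemma 1 gives $\mathbb E\|\chi\|^2\le c(k/\epsilon+\epsilon^4V)$. For every integer vector $a$ supported in $R\cap S$ with $\|a\|^2\le d$, Jensen's inequality gives
$$\log(\mathcal M/M)\ge\log\Gamma_R(a)+\epsilon\{a^\top x+a^\top\chi-a^\top Q\bar\Sigma^{-1}Qa/2\}.$$

We always have $\|x\|^2\le cd$. Choose a constant $\kappa\in(0,1]$, depending only on $\lambda$ and $\sigma$, such that $\kappa^2\|x\|^2\le d$ and $\kappa Q\bar\Sigma^{-1}Q\preceq I$. Let $a$ be $\kappa x$ rounded. The expression in braces is then at least
$$\kappa\|x\|^2/2-\|x\|(|S|^{1/2}+\|\chi\|)\ge\kappa\|x\|^2/4-c(|S|+\|\chi\|^2).$$
In addition,
$$-\log\Gamma_R(a)\le2|R|/B+|S|\log(3B/\epsilon)+\epsilon^2\|x\|^2.$$
Taking expectations and using Lemma 4 and (c), we obtain $(\epsilon\kappa/4-\epsilon^2)\,\mathbb E\|x\|^2\le c\epsilon^2V$. ∎

**Lemma 6.** *Let $S^+=\{j:\beta_j^2\ge\epsilon^{-4}L\}$. Then $\mathbb E\|\hat\beta_{S^+\setminus\hat S}\|^2\le c\epsilon^2V$.*

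*Proof.* Condition on $\beta$ and $\hat\beta$, and let $z_j'$ be the analogue of $z_j$ computed from $\mathcal I_3$. Call $j\in S^+$ good if $|z_j'|\ge\lambda|\beta_j|/4$ and $\sum_{i\in\mathcal I_3}r_i^2\le2\epsilon^2n$.

We have $\mathbb Er^2\le1+c\epsilon^3$ and $\mathbb Er^4\le c$. By Lemma 1(iv) and Chebyshev's inequality, each $j\in S^+$ fails to be good with probability at most $c\epsilon^2$. By Lemma 5(i), such variants contribute at most $c\epsilon^2V$.

A good variant has $Z_j^2\ge\epsilon^2z_j'^2/(2\sigma^2)\ge L/(c\epsilon^2)$, and hence
$$e_j\ge\epsilon^{-2}e^L\hat\beta_j^2/\|\hat\beta\|^2.$$
On the other hand, $e_{(l)}<1/(\alpha l)$ for all $l>\hat l$, so $\sum_{j\notin\hat S}e_j\le(1+\log p)/\alpha\le e^L$. The good variants outside $\hat S$ therefore contribute at most $\epsilon^2\|\hat\beta\|^2$. Apply Lemma 5(i) again. ∎

### S2 Proofs of the main results

**Proof of Theorem 1.** Let $j$ be null. Condition on $\hat\beta$ and on $(X_i,Y_i,G_{i,-j})$ for $i\in\mathcal I_3$. By (2), $\mathbb E\exp(xZ_j)\le\exp(x^2/2)$ for all $x$. Integrating over $x\sim N(0,1/2)$ gives $\mathbb E\exp(Z_j^2/4)\le\sqrt2$. Hence $\sum_{j\text{ null}}\mathbb Ee_j\le1$.

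Every selected variant satisfies $1/|\hat S|\le\alpha e_j$. The false discovery proportion is therefore at most $\alpha\sum_{j\text{ null}}e_j$. ∎

**Proof of Theorem 2.** We have
$$\sum_{j\in R\setminus\hat S}\beta_j^2\le\epsilon^{-4}L|S|+2\|(\beta-\hat\beta)_{R\cap S}\|^2+2\|\hat\beta_{S^+\setminus\hat S}\|^2.$$
Bound the three expectations by (c), Lemma 5(ii) and Lemma 6. ∎

**Proof of Theorem 3.**

*Step 1: near-maximizers of $\Phi$.* The function $\Phi_u$ is supermodular and is maximized by $\mathcal K(u)$. Hence, for every $D\subseteq S$,
$$\Phi_u(D\cup\mathcal K(u))\ge\Phi_u(D),\qquad\Phi_u(D\cap\mathcal K(u))\ge\Phi_u(D).\tag{S6}$$
For $u'>u$, the first inequality with $D=\mathcal K(u')$ shows that $\mathcal K(u')\cup\mathcal K(u)$ maximizes $\Phi_{u'}$. Thus $\mathcal K(u)\subseteq\mathcal K(u')$, and $\Psi$ is nondecreasing.

Put
$$u_0=\frac{(\rho t)^2}{1+2\epsilon^2}\in[1,1+\epsilon],\qquad\Phi^*=\max_D\Phi_{u_0}(D),$$
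and write $\mathcal K^-=\mathcal K(1-\epsilon)$ and $\mathcal K^+=\mathcal K(1+2\epsilon)$. Compare $D$ with $D\cup\mathcal K^-$ and with $D\cap\mathcal K^+$. By (S6),
$$\Phi^*-\Phi_{u_0}(D)\ge\frac\epsilon2\max\big(\|\theta^*_{\mathcal K^-\setminus D}\|^2,\ \|\theta^*_{D\setminus\mathcal K^+}\|^2\big).\tag{S7}$$

*Step 2: concentration of $\nu$.* Note that $\Sigma_S^{-1/2}\Sigma\beta=\theta^*$ and $\mathbb E\|\zeta_S\|^2\le k$. By (S2) and Lemma 3 under (d),
$$W=\rho t\,\theta^*+\zeta_{S^c}+\xi,\qquad\mathbb E\|\xi\|^2\le c\epsilon^6V.$$
Let $\tilde\theta=\rho t\,\theta^*/(1+2\epsilon^2)$. For a pair $(A,\theta)$ in (3), write $D=A\cap S$. Completing the square on $D$ gives
$$M\nu(A,\theta)=\frac{\Pi(A)}{n_g^{|D|}}\exp\Big\{\frac{u_0}2\|\theta_D^*\|^2-\frac{1+2\epsilon^2}2\|\theta_S-\tilde\theta_D\|^2+\theta^\top\xi\Big\}\prod_{j\in A\setminus S}g(\theta_j)e^{\theta_j\zeta_j-\theta_j^2/2}.\tag{S8}$$
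Keep only $A=\mathcal K(u_0)$, with $\theta$ equal to $\tilde\theta_A$ rounded. By Lemma 2,
$$\log M\ge\Phi^*-\log2-|S|\{1+\log(12J/\epsilon)\}-\|\tilde\theta\|\,\|\xi\|.\tag{S9}$$

Define
$$\ell(A,\theta)=\Phi^*-\Phi_{u_0}(D)+\tfrac14\|\theta_S-\tilde\theta_D\|^2+\tfrac{\epsilon^2}4\|\theta_{S^c}\|^2,\qquad\Omega=e^{-\Phi^*}M\,\mathbb E_\nu\exp(\ell-\theta^\top\xi).$$
By (S8),
$$\Omega\le\sum_{A,\theta}\Pi(A)\,2^{T(D)}e^{-\|\theta_S-\tilde\theta_D\|^2/4}\prod_{j\in A\setminus S}g(\theta_j)e^{\epsilon^2\theta_j^2/4}e^{\theta_j\zeta_j-\theta_j^2/2}.$$
For every real $x$ we have $\sum_ae^{-(a-x)^2/4}<5$. Applying (S3) to $\theta_{S^c}$ and then Lemma 2,
$$\mathbb E(\Omega\mid\beta)\le\sum_{D\subseteq S}2^{T(D)}5^{|D|}\sum_{A\supseteq D}\Pi(A)(5/4)^{|A\setminus D|}\le2\cdot26^{|S|}.$$

Jensen's inequality gives $\mathbb E_\nu\ell\le\log\Omega+\Phi^*-\log M+\hat\theta^\top\xi$. Now use (S9), Lemma 5(i), the Cauchy–Schwarz inequality and (c) to obtain $\mathbb E\,\mathbb E_\nu\ell\le c\epsilon^3V$. Since $\|\tilde\theta-\theta^*\|\le c\epsilon\|\beta\|$, this bound and (S7) imply
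$$\mathbb E\,\mathbb E_\nu\big(\|\theta-\theta_D^*\|^2+\|\theta^*_{\mathcal K^-\setminus D}\|^2+\|\theta^*_{D\setminus\mathcal K^+}\|^2\big)\le c\epsilon V.\tag{S10}$$

*Step 3: the upper bound.* For every set $A$ we have $\|\Sigma_A^{-1/2}\Sigma\hat\beta\|^2\le\hat\beta^\top\Sigma\hat\beta\le\|\hat\theta\|^2$. Therefore
$$\mathcal H(R)^{1/2}\le\|\hat\theta\|+\lambda^{-1/2}\|\{\Sigma(\beta-\hat\beta)\}_{R\cap S}\|.$$
By (S10),
$$(\mathbb E\|\hat\theta\|^2)^{1/2}\le\Psi(1+2\epsilon)^{1/2}+c(\epsilon V)^{1/2}.$$
Lemma 5(ii) with $Q=\Sigma$ bounds the other term. Squaring and using $\Psi\le\sigma^2V$ proves the first inequality.

*Step 4: the lower bound.* Let $\mathcal E=\epsilon V+\Psi(1+2\epsilon)-\Psi(1-\epsilon)$. Since $\mathcal K^-\subseteq\mathcal K(1)\subseteq\mathcal K^+$, inequality (S10) gives $\mathbb E\|\hat\theta-\theta^*_{\mathcal K(1)}\|^2\le c\mathcal E$.

Put $x^*=\Sigma_S^{-1/2}\theta^*_{\mathcal K(1)}$, which is supported in $S$. Lemma 3 with $u=\theta^*_{\mathcal K(1)}$, together with $|\rho-1|\le\epsilon$, yields $\mathbb E\|\hat\beta-x^*\|^2\le c\mathcal E$. Under (d) we have $S^+=S$, so Lemma 6 gives
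$$\mathbb E\|x^*-x^*_{\hat S}\|^2\le c\mathcal E.$$

The function $2x^\top\Sigma\beta-x^\top\Sigma x$ equals $\|\theta^*_{\mathcal K(1)}\|^2$ at $x=x^*$. At $x=x^*_{\hat S}$ it is at most $\mathcal H(\hat S)$. These two values differ by at most $c\|\beta\|\,\|x^*-x^*_{\hat S}\|$. By the Cauchy–Schwarz inequality, $\mathbb E\mathcal H(\hat S)\ge\Psi(1)-c(V\mathcal E)^{1/2}$. ∎

**Proof of Proposition 1.** (i) A nonempty set $A$ meets both halves of exactly $|A|-1$ dyadic intervals. By induction over the intervals, exchanges of halves produce at least $2^{T(A)-|A|+1}$ distinct images of $A$. These are equally likely, so $\mathrm{Ent}(S)\ge\{\mathbb ET(S)-k\}\log2$.

(ii) Count each occupied interval through its first causal variant. By stationarity, the expected number of occupied intervals of length $2^h$ is $k\,\mathbb E\min(1,\Lambda2^{-h})$. Summing over $h\ge1$ gives $\mathbb ET(S)\le k(\mathbb E\log_2\Lambda+2)$.

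The entropy rate of the process is $\mathrm{Ent}(\Lambda)/\mathbb E\Lambda$, and the entropy of $p$ consecutive indicators is at least $p$ times this rate. Since $k=p/\mathbb E\Lambda$,
$$\mathrm{Ent}(S)\ge k\,\mathrm{Ent}(\Lambda)\ge k(\mathbb E\log\Lambda-\log K).$$

(iii) Consider a window of length $m$ whose causal set $A$ has $a\ge1$ elements. No value of $A$ has probability above $(m/p)/\binom ma$. Hence $\mathrm{Ent}(A)\ge\log(p/m)+a\log(m/a)$.

The expected number of intervals of length $2^h$ that meet $A$ is at most $\min(a,1+m2^{-h})$. Splitting the sum at $2^h=m/a$ gives
$$\mathbb ET(A)\le\log_2(p/m)+a\log_2(m/a)+3a.$$
For the union of $l$ windows, $T$ is subadditive and the sizes $a$ sum to at most $lk$. The entropy of the union is at least the sum of the entropies minus $lk\log2$, because $l$ bits per causal variant identify the windows that chose it. Thus $\Delta\le4lk\log2\le3lk$. ∎
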